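# Entrywise robust principal components: a sharp threshold for consistency

Claude

*Autonomous unpublished manuscript*

**Abstract**

Many robust principal component methods apply a loss $\rho$ to each entry of the residual matrix and minimize over both loadings and scores. We ask what the global minimizer estimates. In fixed dimension $p$, for rank $q\le p-2$ and under mild regularity of $\rho$, only the square loss is Fisher-consistent at all Gaussian distributions. Our main result concerns the spiked model with Gaussian scores and finitely many fixed, delocalized spikes, when $p\to\infty$ and $n/(p\log p)\to\infty$. It covers convex losses with concave score function under Gaussian noise, and the absolute loss under normal mixture noise with scales in a compact interval. There is an explicit threshold $\theta_c>0$ such that, apart from ties, each of the leading $q$ components is recovered if its strength exceeds $\theta_c$, and is otherwise replaced by a coordinate axis. For the absolute loss and standard normal noise, $\theta_c=2-\pi/2$. Under contaminated normal noise its threshold grows linearly with the size of the outliers, although classical principal components remain consistent. A vanishing bound on the leverages of the loadings removes the threshold.

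**Key Words:** Cellwise outliers, Fisher-consistency, Phase transition, Principal components, Robust estimation.

**AMS Subject Classification:** 62G35, 62H25, 60E15

## 1 Introduction

Principal components give the best low-rank approximation of a data matrix in the least squares sense. A long-standing way to make them robust is to keep this approximation problem and change the loss applied to the entries. The absolute loss was used by Liu *et al.* (2003) and Ke and Kanade (2005), and in weighted form by Croux *et al.* (2003). Bounded losses appear in Verboon and Heiser (1994), De la Torre and Black (2001), Maronna and Yohai (2008) and Centofanti *et al.* (2024). Boente and Salibián-Barrera (2015) minimize a sum of squared robust scales of the residual coordinates. In all these methods the scores are fitted robustly together with the loadings, so that one bad cell need not spoil the fit of its row.

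Our starting point is a distinction within Boente and Salibián-Barrera (2015). Their criterion (2) and their algorithm treat the scores as free parameters. Their consistency results concern their criterion (4), in which the scores are orthogonal projections. The two agree for least squares, but not for robust scales. Free scores are incidental parameters in the sense of Neyman and Scott (1948), so it is not clear that any of these methods estimates principal components.

As an illustration, take a single component of variance $\theta$, spread over many variables, and add independent standard normal noise. Classical principal components recover it for every $\theta>0$ once $n/p\to\infty$. We show that least absolute deviations recovers it if $\theta>2-\pi/2\approx0.43$. For smaller $\theta$ the fitted direction is asymptotically a single variable, orthogonal to the component, however fast $n$ grows. If a random tenth of the noise entries is multiplied by 30, the threshold rises to about $6.7$, while the classical estimator is still consistent for every $\theta>0$.

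Earlier theory for entrywise fits works in settings that exclude this effect. Chen *et al.* (2021) and He *et al.* (2023) study quantile and Huber losses with pervasive factors, whose strength is of order $p$. Elsener and van de Geer (2018) and d'Orsi *et al.* (2021) add a nuclear norm penalty and bound the fitted entries. The work closest to ours is that of Grant *et al.* (2025), who find the limiting performance of rank-one pseudo-likelihood estimators whose coordinates are restricted to a fixed set. Sharp transitions are known for the singular vectors of the data matrix (Baik *et al.*, 2005; Paul, 2007) and of entrywise transformations of it (Feldman, 2023). Those thresholds vanish as $n/p\to\infty$, whereas ours does not. We know of no earlier determination of the limit of the unrestricted robust fit for components of bounded strength.

The difficulty is to compare all subspaces, including those that mix a few heavily loaded variables with many lightly loaded ones. We obtain an exact formula for the risk by revealing the noise gradually and averaging the loss over the part not yet revealed. This is an instance of the heat flow method used for Brascamp–Lieb inequalities by Carlen *et al.* (2004) and Bennett *et al.* (2008). The sharp constant comes from revealing the signal at a speed for which the comparison is the same at every instant.

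Section 2 treats fixed dimension, and Section 3 states the main theorem and two consequences. Section 4 evaluates the threshold, and Section 5 discusses what remains open. All proofs are in the Appendix.

## 2 Entrywise estimators of the principal components in $\mathbb R^p$

Let $\mathbf x_1,\dots,\mathbf x_n$ be independent copies of a random vector $\mathbf x\in\mathbb R^p$ with known centre $\mathbf 0$. For a linear space $\mathcal L$ of dimension $q\geq1$, let $P_{\mathcal L}$ be its orthogonal projector and put
$$
\ell(\mathbf x)=\sum_{j=1}^p\rho(x_j),\qquad \Phi_{\mathcal L}(\mathbf x)=\inf_{\mathbf y\in\mathcal L}\ell(\mathbf x-\mathbf y).
$$
Minimizing $\sum_{i,j}\rho(x_{ij}-\mathbf a_i^{\rm T}\mathbf b_j)$ over scores and loadings in $\mathbb R^q$ amounts to minimizing $R_n$, where
$$
R_n(\mathcal L)=\frac1n\sum_{i=1}^n\Phi_{\mathcal L}(\mathbf x_i),\qquad R(\mathcal L)=\mathbb E\,\Phi_{\mathcal L}(\mathbf x).\tag{1}
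$$
Throughout, $Z\sim N(0,1)$ and $\mathbf e_1,\dots,\mathbf e_p$ is the canonical basis. If a covariance matrix has eigenvalues $\lambda_q>\lambda_{q+1}$, its principal subspace is the span of its first $q$ eigenvectors.

**Proposition 2.1.** *Let $\rho\not\equiv0$ be even and non-decreasing on $[0,\infty)$, with $\rho(0)=0$ and $\sqrt\rho$ uniformly continuous. Fix $1\le q\le p-2$. Suppose that the principal subspace minimizes $R$ for every non-singular $N(\mathbf 0,\boldsymbol\Sigma)$ with $\lambda_q>\lambda_{q+1}$. Then $\rho$ is a multiple of $u^2$.*

This rules out the absolute, Huber and bisquare losses. Estimating the scales does not repair the defect. For a continuous $\rho$ as above with $\sup\rho=1$, and $0<b<1$, let $\sigma_{\rm R}(Y)=\inf\{\sigma>0:\mathbb E\rho(Y/\sigma)\le b\}$. The population form of the free-score criterion of Boente and Salibián-Barrera (2015) is
$$
R_{\rm S}(\mathcal L)=\inf_{\mathbf y(\cdot)}\sum_{j=1}^p\sigma_{\rm R}^2\big(x_j-y_j(\mathbf x)\big),
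$$
where $\mathbf y(\cdot)$ ranges over the measurable maps into $\mathcal L$.

**Proposition 2.2.** *Let $\mathbf x\sim N(\mathbf 0,\operatorname{diag}(\lambda_1,\dots,\lambda_p))$, with $\lambda_1\ge\dots\ge\lambda_p>0$, $q<p$ and $\lambda_q>\lambda_{q+1}$. Then the principal subspace does not minimize $R_{\rm S}$.*

This does not contradict their results, which are about projected scores.

We now turn to the following class of convex losses.

**(R)** $\rho$ is even and is not a multiple of $u^2$. For $u\ge0$, $\rho(u)=\int_0^u\psi$, where $\psi$ is positive, non-decreasing and concave on $(0,\infty)$.

We extend $\psi$ as an odd function. The class contains $|u|^\alpha$ for $1\le\alpha<2$, Huber's loss and $\log\cosh u$. The next inequality shows that, on pure noise, all these losses prefer coordinate axes.

**Proposition 2.3.** *Let $\rho$ satisfy* (R) *and let $\mathbf x\sim N(\mathbf 0,\mathbf I_p)$. Every $\mathcal L$ of dimension $q$ satisfies*
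$$
R(\mathcal L)\ge(p-q)\,\mathbb E\rho(Z),
$$
*with equality if and only if $\mathcal L$ is spanned by coordinate axes.*

For $\rho(u)=|u|$, duality shows that $\Phi_{\mathcal L}$ is the support function of $[-1,1]^p\cap\mathcal L^\perp$. Thus, among central sections of the cube of a given dimension, the coordinate sections have the smallest mean width. The corresponding statement for volume is due to Vaaler (1979); see Barthe *et al.* (2005) for related comparisons.

## 3 Entrywise estimators in the high-dimensional setting

One may hope that the bias disappears when each score is fitted from many variables. We study this in the spiked model
$$
\mathbf x=\sum_{k=1}^K\sqrt{\theta_k}\,\xi_k\mathbf v_k+\boldsymbol\varepsilon,\qquad \varepsilon_j=\omega_jz_j.\tag{2}
$$
Here $\theta_1\ge\dots\ge\theta_K>0$, and we set $\theta_k=0$ for $k>K$. The vectors $\mathbf v_k$ are deterministic and orthonormal. The $\xi_k$ and $z_j$ are standard normal, the $\omega_j$ are copies of a positive variable $\omega$, and all these variables are independent. We assume one of two conditions.

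**(A1)** $\omega\equiv1$ and $\rho$ satisfies (R).

**(A2)** $\rho(u)=|u|$ and $\omega$ takes values in a compact subset of $(0,\infty)$.

The second includes independent cellwise contamination by a normal law of larger variance. We keep $q$, $K$, the $\theta_k$, $\rho$ and the law of $\omega$ fixed, and let
$$
p\to\infty,\qquad \frac{n}{p\log p}\to\infty,\qquad \eta_p:=\max_k\|\mathbf v_k\|_\infty\to0.\tag{3}
$$
The last condition says that the components are delocalized, as are bounded eigenfunctions sampled on a fine regular grid. Define
$$
m=\mathbb E\rho(\varepsilon_1),\qquad \kappa=\frac{d^2}{du^2}\mathbb E\rho(\varepsilon_1-u)\Big|_{u=0},\qquad \nu=\mathbb E\psi^2(\varepsilon_1),
$$
and
$$
\theta_c=\frac{2m}{\kappa}-\frac{\nu}{\kappa^2}.\tag{4}
$$
Let $s=\min\big(q,\#\{k:\theta_k>\theta_c\}\big)$. For a set $I$ of $q-s$ coordinates, write
$$
\mathcal L(I)=\operatorname{span}\big(\{\mathbf v_1,\dots,\mathbf v_s\}\cup\{\mathbf e_j:j\in I\}\big).
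$$

**Theorem 3.1.** *Assume* (2), (3), *and either* (A1) *or* (A2). *Then $\theta_c>0$. Suppose that no $\theta_k$ equals $\theta_c$, and that $\theta_q>\theta_{q+1}$ if $\theta_{q+1}>\theta_c$. Let $\widehat{\mathcal L}$ satisfy $R_n(\widehat{\mathcal L})\le\min R_n+o_P(1)$, the minimum being over all subspaces of dimension $q$. Then*
$$
\min_{|I|=q-s}\big\|P_{\widehat{\mathcal L}}-P_{\mathcal L(I)}\big\|\xrightarrow{P}0.
$$
*In particular, $\|P_{\widehat{\mathcal L}}\mathbf v_k\|$ tends in probability to $1$ for $k\le s$, and to $0$ for $s<k\le K$. Moreover,*
$$
\min R=(p-q)m+\frac\kappa2\Big(s\theta_c+\sum_{k>s}\theta_k\Big)+o(1).\tag{5}
$$

There is therefore no range of partial recovery. The value (4) is easy to guess when $q=K=1$. Relative to $pm$, fitting the true direction saves $\nu/(2\kappa)$. Fitting an axis saves $m$, but leaves the signal in the residuals at a cost of $\kappa\theta_1/2$. The two balance at $\theta_c$. The content of the theorem is that no other subspace does better.

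The cause of the failure suggests a remedy, in the spirit of the incoherence conditions of Candès *et al.* (2011).

**Proposition 3.2.** *Assume* (2), (3), *either* (A1) *or* (A2), *and $\theta_q>\theta_{q+1}$. Let $\tau_p\to0$ with $\tau_p\ge\sqrt q\,\eta_p$. Any minimizer of $R_n$ subject to $\max_j\|P_{\mathcal L}\mathbf e_j\|\le\tau_p$ is consistent for $\operatorname{span}(\mathbf v_1,\dots,\mathbf v_q)$.*

The theorem also gives a consistency result for the free-score $S$-estimator, when the scale is the mean absolute residual.

**Proposition 3.3.** *Assume* (2), (3), (A2) *and $\theta_q>\max(\theta_c,\theta_{q+1})$. Minimize $\sum_j\widehat\sigma_j^2$, where $\widehat\sigma_j=n^{-1}\sum_i|x_{ij}-y_{ij}|$, over all $q$-dimensional $\mathcal L$ and all $\mathbf y_1,\dots,\mathbf y_n\in\mathcal L$. Any minimizing subspace is consistent for $\operatorname{span}(\mathbf v_1,\dots,\mathbf v_q)$.*

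## 4 Examples

For the absolute loss, $m=\sqrt{2/\pi}\,\mathbb E\omega$, $\kappa=\sqrt{2/\pi}\,\mathbb E\omega^{-1}$ and $\nu=1$. Hence
$$
\theta_c=\frac{2\,\mathbb E\omega}{\mathbb E\omega^{-1}}-\frac{\pi}{2(\mathbb E\omega^{-1})^2}.
$$
Table 1 lists some values of (4).

| Loss | Noise | $\theta_c$ |
|---|---|---|
| Huber, tuning constant 1.345 | $N(0,1)$ | 0.083 |
| Absolute | $N(0,1)$ | 0.429 |
| Absolute | $0.9N(0,1)+0.1N(0,10^2)$ | 2.28 |
| Absolute | $0.9N(0,1)+0.1N(0,30^2)$ | 6.71 |
| Absolute | $0.9N(0,1)+0.1N(0,100^2)$ | 22.3 |

*Table 1: Thresholds for consistency.*

For any fixed component and any fixed contamination fraction, large enough outliers push the threshold above the strength of the component. On the other hand, the covariance matrix in (2) is $\mathbb E\omega^2\,\mathbf I+\sum_k\theta_k\mathbf v_k\mathbf v_k^{\rm T}$ and the observations are sub-Gaussian. Classical principal components are thus consistent under (3) whenever $\theta_q>\theta_{q+1}$.

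## 5 Concluding Remarks

Fitting the scores robustly changes what a low-rank approximation estimates. In fixed dimension it destroys Fisher-consistency. In the models of Section 3, high dimension restores consistency above an explicit threshold, and a leverage constraint restores it for weaker components as well.

Theorem 3.1 relies on convexity. It does not cover bounded losses such as the bisquare, for which we have proved only Propositions 2.1 and 2.2. We also leave open non-Gaussian scores, Huber's loss under contaminated noise, and sample sizes of order $p\log p$ or less.

## A Appendix

### A.1 Fisher-consistency

**Proof of Proposition 2.1.** The functions $\sqrt\ell$ and $\sqrt{\Phi_{\mathcal L}}$ are uniformly continuous, so they grow at most linearly. Hence $R(\mathcal L)$ is continuous in $\boldsymbol\Sigma$ for each fixed $\mathcal L$.

Let $\mathcal E$ be a subspace of dimension $q+1$, let $\mathbf u\in\mathcal E$ be a unit vector, and put $\mathcal L=\mathcal E\cap\mathbf u^\perp$. Apply the hypothesis to $a^2P_{\mathcal E}+\epsilon(P_{\mathcal L}+\mathbf I)$ and let $\epsilon\downarrow0$. It follows that $\mathcal L$ minimizes $R$ under $N(\mathbf 0,a^2P_{\mathcal E})$. Its risk there is $\mathbb Eh_{\mathbf u}(aZ)$, where $h_{\mathbf u}(t)=\Phi_{\mathcal L}(t\mathbf u)$ is even and continuous. This risk is therefore independent of $\mathbf u$, for every $a>0$. By uniqueness of Laplace transforms, $h_{\mathbf u}$ is independent of $\mathbf u$.

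Call $\mathcal E$ generic if each of its non-zero vectors has at least $p-q\ge2$ non-zero coordinates. Let $M=\sup\rho\in(0,\infty]$. For generic $\mathcal E$ and $0\le c<2M$, the set $\mathcal K_c=\{\mathbf x\in\mathcal E:\ell(\mathbf x)\le c\}$ is compact. Consequently $h_{\mathbf u}(t)\le c$ if and only if $\mathcal K_c$ meets $\{\mathbf u^{\rm T}\mathbf x=t\}$.

The support function of $\mathcal K_c$ is thus constant on unit vectors, and its convex hull is a centred ball of $\mathcal E$. The set $\mathcal K_c$ contains the extreme points of this ball and is star-shaped about $\mathbf 0$, so it equals the ball. Hence $\min(\ell,2M)$ is a function of the norm on $\mathcal E$.

Generic subspaces are dense and $\ell$ is continuous, so the same holds on every $\mathcal E$, and therefore on $\mathbb R^p$. Comparing $(u,v,0,\dots,0)$ with $(\sqrt{u^2+v^2},0,\dots,0)$ gives $\rho(u)+\rho(v)=\rho(\sqrt{u^2+v^2})$. The continuous function $t\mapsto\rho(\sqrt t)$ is additive, hence linear. $\square$

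**Proof of Proposition 2.2.** Let $\sigma_0=\sigma_{\rm R}(Z)$. At the principal subspace, $R_{\rm S}=\sigma_0^2\sum_{j>q}\lambda_j$. Choose $u$ with $0<\mathbb P(|Z|>u)<b$. Then $\sigma_1=\sigma_{\rm R}(Z1_{\{|Z|\le u\}})<\sigma_0$.

Let $\mathcal L$ be spanned by $\mathbf e_1,\dots,\mathbf e_{q-1}$ and $\mathbf e_q+\tau\mathbf e_{q+1}$, with $\tau>0$, and put $Y=x_{q+1}-\tau x_q$. Fit the first $q-1$ coordinates exactly. Use the last score to fit $x_q$ when $|Y|\le u\,\mathrm{sd}(Y)$, and to fit $x_{q+1}$ otherwise. The $q$th residual is non-zero with probability less than $b$, so its scale is zero. Therefore
$$
R_{\rm S}(\mathcal L)\le\sigma_1^2(\lambda_{q+1}+\tau^2\lambda_q)+\sigma_0^2\sum_{j>q+1}\lambda_j,
$$
which is below the value at the principal subspace for small $\tau$. $\square$

### A.2 An exact formula for the risk

From now on (A1) or (A2) holds. Positive constants $c,C$ never depend on $n$, $p$ or $\mathcal L$. Condition (R) gives
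$$
\rho(1)(|x|-1)\le\rho(x)\le C(1+x^2),\qquad|\psi(x)|\le C(1+|x|).\tag{A.1}
$$

Put $\rho_u(x)=\mathbb E\rho(x+\sqrt uZ)$, so that $\rho_u\ge\rho$ and $\partial_u\rho_u=\rho_u''/2$. The measure $\rho''$ is a mixture of a point mass at zero and of Lebesgue measures on symmetric intervals. It is not a multiple of Lebesgue measure on $\mathbb R$. For $u>0$, the function $\rho_u''$ is therefore smooth, positive, even and strictly decreasing on $[0,\infty)$. It is Lipschitz, being a Gaussian convolution of the bounded function $\rho''_{u/2}$.

For $0\le t<1$ define
$$
D_t(\omega,x)=\rho''_{\omega^2(1-t)}(x),\qquad d_t=\mathbb E\,\omega^2D_t(\omega,0),
$$
$$
G_t(\omega,x)=D_t(\omega,x)\{d_t-\omega^2D_t(\omega,x)\},\qquad g_t=\mathbb E\,G_t(\omega,\omega\sqrt tZ),
$$
with $Z$ independent of $\omega$. Then
$$
\mathbb ED_t(\omega,\omega\sqrt tZ)=\kappa,\qquad\int_0^1d_t\,dt=2m,\qquad\int_0^1g_t\,dt=2m\kappa-\nu=\kappa^2\theta_c.\tag{A.2}
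$$
The first identity is the semigroup property and the second follows from the heat equation. For the third, let $W$ be a Brownian motion. The martingale $\rho'_{\omega^2(1-t)}(\omega W_t)$ runs from $0$ to $\psi(\omega W_1)$, so Itô's isometry gives $\int_0^1\mathbb E\,\omega^2D_t^2(\omega,\omega W_t)\,dt=\nu$.

With $\bar\omega=\mathbb E\omega$ we also have, for $0<t<1$,
$$
D_t\le Cd_t,\quad\rho_{\bar\omega^2}(0)=m,\quad G_t(\bar\omega,0)=0,\quad G_t(\bar\omega,x)>0\ \ (x\ne0),\quad g_t>0.\tag{A.3}
$$
Under (A1) these follow from the strict monotonicity of $\rho_u''$. Under (A2), put $f=\rho''_{1-t}$. Homogeneity gives $D_t(\omega,x)=f(x/\omega)/\omega$ and $d_t=\bar\omega f(0)$, which yields the first four claims. Also
$$
g_t=\bar\omega\,\mathbb E\omega^{-1}f(0)\,\mathbb Ef(\sqrt tZ)-\mathbb Ef^2(\sqrt tZ)>0,
$$
because $\bar\omega\,\mathbb E\omega^{-1}\ge1$. In particular $\theta_c>0$ in both cases.

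We now define the interpolation. Let $\omega_1,\dots,\omega_p$ be independent, each either a copy of $\omega$ or the constant $\bar\omega$. Let $w\ge0$ be continuous on $[0,1)$ with $\int_0^1w=1$. Using independent Brownian motions $W_j$ and $\widetilde W_k$, independent of the scales, set
$$
\mathbf X_t=\sum_j\omega_jW_j(t)\mathbf e_j+\sum_k\sqrt{\theta_k}\,\mathbf v_k\int_0^t\sqrt w\,d\widetilde W_k,\qquad
\ell_t(\mathbf x)=\sum_j\rho_{\omega_j^2(1-t)}(x_j).
$$
Thus $\ell_1=\ell$, and $\mathbf X_1$ follows (2) with these scales.

Let $\mathbf B$ have orthonormal columns spanning $\mathcal L$, and rows $\mathbf b_j^{\rm T}$. Let $\mathbf a_t$ minimize $\ell_t(\mathbf X_t-\mathbf{Ba})$, and put $\mathbf r=\mathbf X_t-\mathbf{Ba}_t$. For $t<1$, suppressing $t$ from the notation, write
$$
D_j=D_t(\omega_j,r_j),\qquad G_j=G_t(\omega_j,r_j),\qquad\mathbf D=\operatorname{diag}(D_j),\qquad\mathbf H=\mathbf B^{\rm T}\mathbf{DB}.
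$$
The matrix $\boldsymbol\Pi=\mathbf D^{1/2}\mathbf{BH}^{-1}\mathbf B^{\rm T}\mathbf D^{1/2}$ is an orthogonal projector of rank $q$. Its diagonal entries $h_j=D_j\mathbf b_j^{\rm T}\mathbf H^{-1}\mathbf b_j$ sum to $q$. Finally, put $\mathbf S=\mathbf D^{1/2}(\mathbf I-\boldsymbol\Pi)\mathbf D^{1/2}$.

**Lemma A.1.** *We have*
$$
2\,\mathbb E\Phi_{\mathcal L}(\mathbf X_1)=2(p-q)m+\int_0^1\mathbb EQ_t\,dt,\qquad
Q_t=\sum_jG_j\mathbf b_j^{\rm T}\mathbf H^{-1}\mathbf b_j+w(t)\sum_k\theta_k\mathbf v_k^{\rm T}\mathbf S\mathbf v_k.
$$
*Moreover, $-Cd_t\le Q_t\le C\{1+w(t)\}d_t$.*

**Proof.** Condition on the scales, and let $\phi(t,\mathbf x)=\min_{\mathbf a}\ell_t(\mathbf x-\mathbf{Ba})$. For $t<1$ the objective is coercive with positive definite Hessian, so its minimizer is smooth in $(t,\mathbf x)$. Differentiating the equation $\mathbf B^{\rm T}\nabla\ell_t(\mathbf r)=\mathbf 0$ gives
$$
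\frac{\partial\mathbf r}{\partial\mathbf x}=\mathbf I-\mathbf{BH}^{-1}\mathbf B^{\rm T}\mathbf D,\quad
\nabla\phi=\nabla\ell_t(\mathbf r),\quad\nabla^2\phi=\mathbf S,\quad\partial_t\phi=-\frac12\sum_j\omega_j^2D_j.\tag{A.4}
$$
Since $S_{jj}=D_j(1-h_j)$, Itô's formula shows that twice the drift of $\phi(t,\mathbf X_t)$ is
$$
-\sum_jh_j\omega_j^2D_j+w(t)\sum_k\theta_k\mathbf v_k^{\rm T}\mathbf S\mathbf v_k=Q_t-qd_t.\tag{A.5}
$$
The bounds on $Q_t$ follow from (A.3) and $\mathbf 0\le\mathbf S\le\mathbf D$.

On compact subintervals of $[0,1)$ the gradient of $\phi$ grows linearly, so the stochastic integral is a martingale. At time zero, $\phi(0,\mathbf 0)=\sum_j\rho_{\omega_j^2}(0)$, whose mean is $pm$. As $t\uparrow1$, $\ell_t\to\ell$ locally uniformly, and (A.1) gives a common coercive lower bound. Hence $\phi(t,\mathbf X_t)\to\Phi_{\mathcal L}(\mathbf X_1)$, dominated by $C(p+\sup_t\|\mathbf X_t\|^2)$. Integrate (A.5) and use (A.2). $\square$

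**Proof of Proposition 2.3.** Take $\omega\equiv1$ and no spikes. Then $Q_t\ge0$ by (A.3), which proves the inequality. Coordinate subspaces clearly give equality.

Conversely, equality forces $Q_t=0$ almost surely for some $t\in(0,1)$. If $\mathbf b_j\ne\mathbf 0$, then $r_j=0$ almost surely, and by continuity $r_j$ vanishes identically as a function of $\mathbf x$. By (A.4), $h_j=1$. Hence $\mathbf e_j\in\mathbf D^{1/2}\mathcal L$, that is, $\mathbf e_j\in\mathcal L$. $\square$

**Lemma A.2.** *Fix $t<1$, or $t=1$ if $w\equiv1$, and let $F_t=\ell_t(\mathbf X_t)-\ell_t(\mathbf r)\ge0$. Then*
$$
\mathbb Ee^{cF_t}\le C,\qquad\mathbb Ee^{c\|\mathbf a_t\|}\le C,
$$
*with constants that may depend on $t$ and $w$. If $t<1$ and a deterministic index set $A$ satisfies $\sum_{j\in A}\mathbf b_j\mathbf b_j^{\rm T}\ge\epsilon\mathbf I$ for a fixed $\epsilon>0$, then*
$$
\Big\|\Big(\sum_{j\in A}D_j\mathbf b_j\mathbf b_j^{\rm T}\Big)^{-1}\Big\|=O_P(1),
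$$
*uniformly in $p$, $\mathcal L$ and $A$.*

**Proof.** For $\boldsymbol\lambda\in\mathbb R^q$ with $\|\boldsymbol\lambda\|\le\lambda_0<\rho(1)$, put
$$
F_u^{\boldsymbol\lambda}=\max_{\mathbf a}\{\ell_u(\mathbf X_u)-\ell_u(\mathbf X_u-\mathbf{Ba})+\boldsymbol\lambda^{\rm T}\mathbf a\}.
$$
The maximum exists by (A.1). We have $\rho_{\omega_j^2}(y)-\rho_{\omega_j^2}(0)\ge c\min(y^2,|y|)$, and $\sum_j\min(y_j^2,|y_j|)\ge\min(\|\mathbf y\|^2,\|\mathbf y\|)$. Hence $F_0^{\boldsymbol\lambda}\le1$ when $\lambda_0$ is a small enough constant.

The linear term does not change the computation (A.4). The drift of $F^{\boldsymbol\lambda}_u$ is therefore at most $\beta_u=C\{1+w(u)\}d_u$. Let $\widetilde{\mathbf r}$ be the residual at the maximizer, so that $\mathbf B^{\rm T}\nabla\ell_u(\widetilde{\mathbf r})=-\boldsymbol\lambda$. As $\ell_u$ is convex with Hessian at most $Cd_u\mathbf I$,
$$
\|\nabla\ell_u(\mathbf X_u)-\nabla\ell_u(\widetilde{\mathbf r})\|^2\le Cd_u\{\ell_u(\mathbf X_u)-\ell_u(\widetilde{\mathbf r})-\nabla\ell_u(\widetilde{\mathbf r})^{\rm T}(\mathbf X_u-\widetilde{\mathbf r})\}=Cd_uF_u^{\boldsymbol\lambda}.
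$$
After enlarging the constant in $\beta_u$, the quadratic variation of $F^{\boldsymbol\lambda}$ has rate at most $2\beta_uF_u^{\boldsymbol\lambda}$.

Put $\gamma_u=(1+\int_0^u\beta)^{-1}$, so that $\gamma_u'=-\beta_u\gamma_u^2$. By Itô's formula, $\exp(\gamma_uF_u^{\boldsymbol\lambda}-\int_0^u\beta)$ is a non-negative local supermartingale. Since $\int_0^t\beta<\infty$, we obtain $\mathbb E\exp(cF_t^{\boldsymbol\lambda})\le C$, using Fatou's lemma when $t=1$. The choice $\boldsymbol\lambda=\mathbf 0$ gives the first bound. The second follows from $F_t^{\boldsymbol\lambda}\ge(\boldsymbol\lambda^{\rm T}\mathbf a_t)_+$, applied to $\pm\lambda_0$ times each coordinate vector of $\mathbb R^q$.

It follows that $\mathbb E|r_j|\le C$ for all $j$, so $\mathbb E\sum_j\|\mathbf b_j\|^21_{\{|r_j|>M\}}\le C/M$. With probability at least $1-2C/(M\epsilon)$, the indices of $A$ with $|r_j|\le M$ satisfy $\sum\mathbf b_j\mathbf b_j^{\rm T}\ge\epsilon\mathbf I/2$. On these indices $D_j$ is bounded below by a positive constant depending on $M$ and $t$. This proves the last claim. $\square$

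### A.3 The threshold

Consider any deterministic sequence $\mathcal L=\mathcal L_p$. Take $\delta_p\to0$ with $\delta_p\ge\sqrt{\eta_p}$, and let
$$
J=\{j:\|\mathbf b_j\|>\delta_p\}.
$$
In the interpolation, set $\omega_j=\bar\omega$ for $j\in J$ and keep the other scales random. Since $\Phi_{\mathcal L}$ is convex, Jensen's inequality in the variables $(\omega_j)_{j\in J}$ gives
$$
R(\mathcal L)\ge\mathbb E\Phi_{\mathcal L}(\mathbf X_1).\tag{A.6}
$$
Let $\mathbf V=(\mathbf v_1,\dots,\mathbf v_K)$, and let $\mathbf B_0$ be $\mathbf B$ with the rows in $J$ set to zero. Define
$$
\mathbf N=(\mathbf I-\mathbf{VV}^{\rm T})\mathbf B_0,\qquad\mathbf c_k=\mathbf B^{\rm T}\mathbf v_k,\qquad\pi_k=\kappa\,\mathbf c_k^{\rm T}\mathbf H^{-1}\mathbf c_k,\qquad\mathbf u_k=\mathbf D^{1/2}\mathbf v_k/\sqrt\kappa.
$$

**Lemma A.3.** *For fixed $t\in(0,1)$, the Gram matrix of the $\mathbf u_k$ is $\mathbf I+o_P(1)$, and $\pi_k=\|\boldsymbol\Pi\mathbf u_k\|^2+o_P(1)$. Furthermore,*
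$$
Q_t=\sum_{j\in J}G_j\mathbf b_j^{\rm T}\mathbf H^{-1}\mathbf b_j+g_t\operatorname{tr}(\mathbf H^{-1}\mathbf N^{\rm T}\mathbf N)+\sum_{k=1}^K\Big\{\frac{g_t}\kappa\pi_k+\kappa\theta_kw(t)(1-\pi_k)\Big\}+o_P(1),\tag{A.7}
$$
*and the first two terms are non-negative.*

**Proof.** Let $f$ be $D_t$ or $G_t$. It is bounded and Lipschitz in its second argument, uniformly in the scale. Let $\boldsymbol\alpha,\boldsymbol\alpha'$ be deterministic vectors of norm at most one, supported off $J$, with $\|\boldsymbol\alpha\|_\infty\le\delta_p$. Then
$$
\sum_j\alpha_j\alpha_j'f(\omega_j,r_j)=\boldsymbol\alpha^{\rm T}\boldsymbol\alpha'\;\mathbb Ef(\omega,\omega\sqrt tZ)+O_P(\delta_p).\tag{A.8}
$$
Indeed, the vector $(r_j-\omega_jW_j(t))_j$ has norm $O_P(1)$ by Lemma A.2. By the Cauchy–Schwarz inequality, replacing $r_j$ with $\omega_jW_j(t)$ changes the sum by $O_P(\delta_p)$. The new sum has independent terms and variance at most $C\delta_p^2$.

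Since $|J|\le q/\delta_p^2$, the restriction of $\mathbf v_k$ to $J$ has norm at most $\sqrt q\,\eta_p/\delta_p\to0$. Thus (A.8) and (A.2) give
$$
\mathbf V^{\rm T}\mathbf{DV}=\kappa\mathbf I+o_P(1),\qquad\mathbf B^{\rm T}\mathbf D\mathbf v_k=\kappa\mathbf c_k+o_P(1),\qquad\sum_{j\notin J}G_j\mathbf b_j\mathbf b_j^{\rm T}=g_t\mathbf B_0^{\rm T}\mathbf B_0+o_P(1).
$$
Also $\mathbf B_0^{\rm T}\mathbf B_0=\mathbf N^{\rm T}\mathbf N+\sum_k\mathbf c_k\mathbf c_k^{\rm T}+o(1)$, and $\|\mathbf H^{-1}\|=O_P(1)$ by Lemma A.2. These relations give the claims about $\mathbf u_k$, as well as $\mathbf v_k^{\rm T}\mathbf S\mathbf v_k=\kappa(1-\pi_k)+o_P(1)$. Substitution in $Q_t$ yields (A.7). Non-negativity follows from (A.3), because $\omega_j=\bar\omega$ on $J$. $\square$

**Proof of Theorem 3.1.** We have already shown that $\theta_c>0$. Put $M_*=s\theta_c+\sum_{k>s}\theta_k$ and $R_*=(p-q)m+\kappa M_*/2$, and take $\delta_p=\sqrt{\eta_p}$.

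*Step 1: $R(\mathcal L(I))=R_*+o(1)$.* As a basis of $\mathcal L(I)$, use the $\mathbf e_j$, $j\in I$, and the orthonormalization of $\mathbf v_1,\dots,\mathbf v_s$ after their coordinates in $I$ are set to zero. The rows outside $I$ have norm $O(\eta_p)$, so $J=I$ for large $p$. The function $\Phi_{\mathcal L(I)}$ does not depend on the coordinates in $I$, so (A.6) is an equality.

For $j\in I$ we have $r_j=0$, hence $G_j=0$. Also $\mathbf N\to\mathbf 0$. For $k\le s$, $\boldsymbol\Pi\mathbf u_k=\mathbf u_k$, so $\pi_k\to1$ in probability. For $k>s$, $\mathbf c_k\to\mathbf 0$, so $\pi_k\to0$ in probability. Take $w\equiv1$. Then $|Q_t|\le Cd_t$, and (A.7), (A.2) and dominated convergence give $\int_0^1\mathbb EQ_t\,dt\to\kappa M_*$. Lemma A.1 proves the claim.

*Step 2: every sequence satisfies $R(\mathcal L_p)\ge R_*-o(1)$.* Now choose
$$
w(t)=\frac{g_t}{\kappa^2\theta_c},
$$
which is admissible by (A.2) and (A.3). The third term of (A.7) becomes $\kappa w(t)\Lambda(\boldsymbol\pi)$, where
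$$
\Lambda(\boldsymbol\pi)=\sum_{k=1}^K\{\theta_c\pi_k+\theta_k(1-\pi_k)\}.
$$
By Lemma A.3, $\boldsymbol\pi$ is within $o_P(1)$ of the polytope $\{0\le\pi_k\le1,\ \sum_k\pi_k\le q\}$. The minimum of $\Lambda$ on this polytope is $M_*$. By the assumptions on the $\theta_k$, it is attained only at $\pi_k=1_{\{k\le s\}}$.

Let $Y_p(t)=Q_t-\kappa w(t)M_*$. For each $t$, its negative part $Y_p^-(t)$ tends to zero in probability. This negative part is bounded by the integrable function $Cd_t+\kappa M_*w(t)$. Hence $\int_0^1\mathbb EY_p^-(t)\,dt\to0$. By (A.6) and Lemma A.1,
$$
2\{R(\mathcal L_p)-R_*\}\ge\int_0^1\mathbb EY_p(t)\,dt=\int_0^1\mathbb E|Y_p(t)|\,dt-o(1).\tag{A.9}
$$
This proves the claim and, with Step 1, formula (5).

*Step 3: if $R(\mathcal L_p)\le R_*+o(1)$, then $\min_I\|P_{\mathcal L_p}-P_{\mathcal L(I)}\|\to0$.* It suffices to prove this along a further subsequence of any given subsequence. By (A.9), we may assume that $Y_p(t)\to0$ in probability for one fixed $t\in(0,1)$. Each of the first two terms of (A.7) then tends to zero in probability, and $\pi_k\to1_{\{k\le s\}}$ in probability. As $\mathbf H\le C\mathbf I$ and the $G_j$ are bounded,
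$$
\mathbf N\to\mathbf 0,\qquad\mathbf c_k\to\mathbf 0\ \ (k>s),\qquad\sum_{j\in J}\|\mathbf b_j\|^2\,\mathbb EG_j\to0.\tag{A.10}
$$

Fix $\epsilon>0$. We claim that, for large $p$, $\mathbb EG_j$ is bounded away from zero over all $j\in J$ with $\|\mathbf b_j\|^2\le1-\epsilon$. Suppose instead that $\mathbb EG_j\to0$ along a sequence of such indices. The $r_j$ are tight, so (A.3) gives $r_j\to0$ in probability. Gaussian integration by parts and (A.4) give
$$
\mathbb E\{W_j(t)\tanh r_j\}=t\bar\omega\,\mathbb E\{(1-h_j)\operatorname{sech}^2r_j\}.
$$
The left side tends to zero, so $h_j\to1$ in probability. However, $\sum_{l\ne j}\mathbf b_l\mathbf b_l^{\rm T}\ge\epsilon\mathbf I$, and Lemma A.2 yields
$$
(1-h_j)^{-1}=1+D_j\mathbf b_j^{\rm T}\Big(\sum_{l\ne j}D_l\mathbf b_l\mathbf b_l^{\rm T}\Big)^{-1}\mathbf b_j=O_P(1).
$$
This contradiction proves the claim.

By (A.10) and a diagonal argument, there are $\epsilon_p\to0$ such that $I=\{j:\|\mathbf b_j\|^2>1-\epsilon_p\}$ satisfies $\sum_{j\in J\setminus I}\|\mathbf b_j\|^2\to0$. For large $p$, $|I|\le q$. By (A.10) again, each column of $\mathbf B$ is within $o(1)$ of
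$$
\mathcal M=\operatorname{span}\big(\{\mathbf v_1,\dots,\mathbf v_s\}\cup\{\mathbf e_j:j\in I\}\big).
$$
Thus $s+|I|\ge\dim\mathcal M\ge q$.

For the reverse inequality, note that $\mathbf u_1,\dots,\mathbf u_s$ and the $\mathbf e_j$, $j\in I$, are asymptotically orthonormal, since $\|\mathbf u_k\|_\infty\le C\eta_p$. We know that $\|\boldsymbol\Pi\mathbf u_k\|\to1$ in probability for $k\le s$. For $j\in I$, we have $D_j^{-1}=O_P(1)$, so
$$
\operatorname{dist}^2(\mathbf e_j,\mathbf D^{1/2}\mathcal L_p)\le CD_j^{-1}(1-\|\mathbf b_j\|^2)\xrightarrow{P}0.
$$
All these $s+|I|$ vectors are therefore asymptotically in the range of $\boldsymbol\Pi$, which has dimension $q$. Hence $s+|I|=\dim\mathcal M=q$, and $\|P_{\mathcal L_p}-P_{\mathcal M}\|\to0$.

*Step 4: the sample criterion.* Let $F_{\mathcal L}=\ell-\Phi_{\mathcal L}$. Lemma A.2, with $w\equiv1$, $t=1$ and all scales random, gives $\mathbb E\exp\{cF_{\mathcal L}(\mathbf x)\}\le C$.

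By (A.1), any minimizer $\mathbf y$ in the definition of $\Phi_{\mathcal L}(\mathbf x)$ has $\|\mathbf y\|\le C(p+\|\mathbf x\|^2)$. Using $P_{\mathcal L'}\mathbf y$ as a competitor for $\mathcal L'$, and then exchanging the two subspaces, we get
$$
|F_{\mathcal L}(\mathbf x)-F_{\mathcal L'}(\mathbf x)|\le C(p+\|\mathbf x\|^2)^2\,\|P_{\mathcal L}-P_{\mathcal L'}\|.
$$
Here $\mathbb E(p+\|\mathbf x\|^2)^2\le Cp^2$. The $q$-dimensional subspaces admit a $p^{-3}$-net with at most $\exp(Cp\log p)$ elements. Bernstein's inequality for sub-exponential variables and a union bound give
$$
\sup_{\mathcal L}\Big|\frac1n\sum_iF_{\mathcal L}(\mathbf x_i)-\mathbb EF_{\mathcal L}(\mathbf x)\Big|=O_P\Big(\sqrt{\frac{p\log p}n}+\frac1p\Big)=o_P(1).\tag{A.11}
$$
Thus $R_n-R$ is, uniformly, within $o_P(1)$ of a quantity that does not depend on $\mathcal L$. It follows that $R(\widehat{\mathcal L})\le R_*+o_P(1)$.

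By Step 3, for each $\epsilon>0$ there is $c>0$ such that, for large $p$, every subspace at distance at least $\epsilon$ from all the $\mathcal L(I)$ has risk at least $R_*+c$. This proves the convergence of $\widehat{\mathcal L}$. The statements about $\|P_{\widehat{\mathcal L}}\mathbf v_k\|$ follow because $\eta_p\to0$. $\square$

**Proof of Proposition 3.2.** Take $\delta_p=\max(\tau_p,\sqrt{\eta_p})$ and $w\equiv1$. For any sequence of feasible subspaces, $J$ is empty, so (A.6) is an equality and (A.8) gives $\mathbf H=\kappa\mathbf I+o_P(1)$. Lemmas A.1 and A.3 and dominated convergence yield
$$
2R(\mathcal L)=2(p-q)m+q\kappa\theta_c+\kappa\sum_{k=1}^K\theta_k\big(1-\|P_{\mathcal L}\mathbf v_k\|^2\big)+o(1).
$$
The sequence was arbitrary, so this holds uniformly over feasible $\mathcal L$. The space $\operatorname{span}(\mathbf v_1,\dots,\mathbf v_q)$ is feasible. At any $\mathcal L$, the sum exceeds its value at that space by at least
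$$
(\theta_q-\theta_{q+1})\sum_{k\le q}\big(1-\|P_{\mathcal L}\mathbf v_k\|^2\big).
$$
Now apply (A.11). $\square$

**Proof of Proposition 3.3.** Let $\mathcal L_0=\operatorname{span}(\mathbf v_1,\dots,\mathbf v_q)$. The residual of a measurable least absolute deviations fit in $\mathcal L_0$ has the form $\mathbf r=\boldsymbol\varepsilon+\mathbf V\boldsymbol\zeta$, and Lemma A.2 gives $\mathbb E\|\boldsymbol\zeta\|^2\le C$. The rows $\mathbf V_j^{\rm T}$ of $\mathbf V$ satisfy $\sum_j\|\mathbf V_j\|^2=K$ and $\|\mathbf V_j\|\le\sqrt K\eta_p$. We have
$$
\big||r_j|-|\varepsilon_j|-\operatorname{sign}(\varepsilon_j)\mathbf V_j^{\rm T}\boldsymbol\zeta\big|\le2\|\mathbf V_j\|\,\|\boldsymbol\zeta\|\,1\{|\varepsilon_j|\le\sqrt K\eta_p\|\boldsymbol\zeta\|\}.
$$
By the Cauchy–Schwarz inequality, the right side has mean $\|\mathbf V_j\|\,o(1)$, uniformly in $j$. The variables $\operatorname{sign}(\varepsilon_j)$ are orthonormal, so Bessel's inequality gives $\sum_j\|\mathbb E\operatorname{sign}(\varepsilon_j)\boldsymbol\zeta\|^2\le C$. Therefore $\sum_j(\mathbb E|r_j|-m)^2\to0$.

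Let $\widehat\sigma_{0j}$ be the sample mean absolute residuals of this fit. Since $\sum_j\operatorname{Var}|r_j|\le Cp$ and $p/n\to0$, we obtain $\Delta=\sum_j(\widehat\sigma_{0j}-m)^2=o_P(1)$.

The identity $\sigma^2=2m\sigma-m^2+(\sigma-m)^2$ shows that a minimizer of $\sum_j\widehat\sigma_j^2$, with subspace $\widehat{\mathcal L}$, satisfies
$$
R_n(\widehat{\mathcal L})\le\sum_j\widehat\sigma_j\le\sum_j\widehat\sigma_{0j}+\frac\Delta{2m}=R_n(\mathcal L_0)+o_P(1).
$$
Here $s=q$. Steps 1 and 2 of the proof of Theorem 3.1, together with (A.11), give $R_n(\mathcal L_0)\le\min R_n+o_P(1)$. Hence Theorem 3.1 applies to $\widehat{\mathcal L}$. $\square$
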